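# Optimal Memory–Time Tradeoffs for Decentralized Langevin Dynamics and Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized stochastic gradient Langevin dynamics (DE-SGLD) and decentralized stochastic gradient Hamiltonian Monte Carlo (DE-SGHMC) are single-loop samplers: each of $N$ agents stores a few vectors and repeats one fixed update built from gradients, gossip and private Gaussian noise. We determine how fast a stable sampler of this kind can be. With $m$ stored vectors, the optimal number of iterations is, up to constants, an explicit function of the whole spectrum of the network. On bounded-degree expanders it is $\Theta(N^{1/(2m-1)})$. Polylogarithmic time on these networks therefore requires order $\log N/\log\log N$ vectors, whereas two suffice for optimization. The lower bound holds for a Gaussian target with exact gradients. We attain it for smooth, strongly log-concave targets with a new algorithm. We also show that DE-SGHMC is suboptimal at every friction. It needs $\Omega(N^{1/2})$ iterations on expanders and $\Omega(N^2)$ on the circular network, where the same memory allows $N^{1/3}$ and $N$.

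## 1. Introduction

Data collected by sensors and personal devices often cannot be moved to a central location. Bayesian inference then has to be carried out by agents that communicate only with their neighbors. A basic question is how the cost of drawing a posterior sample grows with the size of the network.

Suppose that agent $i$ holds a function $f_i:\mathbb R^d\to\mathbb R$, and that the target is $\pi\propto e^{-f}$ with $f=\sum_{i=1}^Nf_i$. Gürbüzbalaban, Gao, Hu and Zhu (2021) analyzed DE-SGLD,

$$x_i^{(k+1)}=\sum_jW_{ij}x_j^{(k)}-\eta\tilde\nabla f_i(x_i^{(k)})+\sqrt{2\eta}\,w_i^{(k+1)},\tag{1}$$

and introduced DE-SGHMC,

$$v_i^{(k+1)}=(1-\gamma\eta)v_i^{(k)}-\eta\tilde\nabla f_i(x_i^{(k)})+\sqrt{2\gamma\eta}\,w_i^{(k+1)},\qquad x_i^{(k+1)}=\sum_jW_{ij}x_j^{(k)}+\eta v_i^{(k+1)}.\tag{2}$$

Here $W$ is a mixing matrix, $\tilde\nabla f_i$ is a stochastic gradient, and the $w_i^{(k)}$ are independent standard Gaussians. For $\mu$-strongly convex and smooth $f_i$, they proved geometric convergence to a neighborhood of $\pi$. Their analysis of (2) needs $\gamma\approx1/\eta$, and they left other frictions open.

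The posterior has radius at most $\sqrt{d/(\mu N)}$, which shrinks as agents are added. The neighborhood in their DE-SGLD bound does not shrink. Its radius is at least of order $\sqrt{\eta d/\ell_2}$, where $0=\ell_1<\ell_2\le\dots\le\ell_N$ are the eigenvalues of $I-W$. To certify an error below the posterior radius, that bound needs order $N/\ell_2$ iterations. Optimization has no such factor $N$. For example, EXTRA (Shi et al., 2015) stores two vectors and locates the mode to this precision in $O(\log N)$ iterations on an expander.

We ask how far the dependence on the network can be improved by any algorithm of the same form as (1) and (2). With $m$ vectors per agent, the answer is

$$T_m(W):=\min\{\tau\ge1:\Phi_m(\tau)\le\tfrac12\},\tag{3}$$

where

$$\Phi_m(\tau):=\sum_{j=2}^N\varphi_m(\tau,\ell_j),\qquad\varphi_m(\tau,\ell):=\frac1{(1+\tau\ell)(1+\tau^2\ell)^{m-1}}.$$

**Contributions.** First, we prove that every stable single-loop sampler needs $T_m(W)$ iterations to reach a small constant relative accuracy (Theorem 2). On a general network we require the sampler to tolerate a rescaling of the edge weights by a factor in $[1/2,1]$. On tori and bounded-degree expanders no such requirement is needed. On those networks, for samplers of bounded gain, the bound persists even if the exact network average is supplied for free as the output (Theorem 3).

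Second, we construct a sampler with $m$ vectors, one gradient and one gossip round per iteration that attains $T_m(W)$ on every network (Theorem 13 and Corollary 14).

Finally, we evaluate $T_m$ on standard networks (Section 5). Already for $m=2$, the new sampler is polynomially faster on expanders than DE-SGLD, its EXTRA and gradient-tracking variants, and DE-SGHMC at any friction. These comparisons rest on lower bounds for those algorithms (Proposition 4 and Remark 5).

**Related literature.** Decentralized Langevin methods were also studied by Kungurtsev (2020) and Parayil et al. (2020). Later work added EXTRA corrections (Gürbüzbalaban et al., 2024), gradient tracking (Bajwa et al., 2025) and proximal steps (Islam and Zhu, 2026). These papers prove upper bounds for particular algorithms. The generalized EXTRA bound retains the term $\sqrt{\eta d/\ell_2}$. In the centralized setting, Pedrotti and Whalley (2026) found the sharp dependence of the Langevin bias on the stepsize. Our subject is the dependence on the network.

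Our class of algorithms is the one that Sundararajan et al. (2019) formalized for optimization, extended to allow noise, any memory and several communication rounds. Lower bounds for stationary methods through characteristic polynomials appear in Arjevani et al. (2016). For noiseless averaging, Sarlette (2016) showed that memory terms beyond the first do not improve the worst-case rate. In our setting, each further vector improves the exponent on expanders.

The closest calculations concern consensus under noise. Xiao et al. (2007) expressed the disagreement of first-order consensus as a spectral sum, and Jadbabaie and Olshevsky (2019) related it to hitting times. A similar sum appears for decentralized SGD in Vogels et al. (2022). The case $m=1$ of (3) is essentially this known quantity. Bamieh et al. (2012) and Tegling et al. (2019) found critical dimensions for the coherence of consensus and vehicle formations on tori. We are not aware of an earlier tradeoff valid for every memory size, or of a sampler attaining it. Cascades of filters are familiar in dynamic average consensus (Kia et al., 2019), and higher-order Langevin dynamics were used for centralized sampling by Mou et al. (2021).

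## 2. Preliminaries and Background

**Decentralized setting.** The network is connected, $N\ge2$, and $W$ is symmetric and doubly stochastic. We assume $W\succeq0$, which holds after replacing $W$ by $(I+W)/2$. Thus $\Lambda:=I-W$ has its spectrum in $[0,1]$. Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and $\kappa:=L/\mu$. The minimizer of $f$ is $x_*$.

The *$D$-torus* is $\mathbb Z_M^D$, with $M\ge3$ and $N=M^D$, and with $W$ the lazy simple random walk. The eigenvalues of $\Lambda$ are then $\ell(u)=D^{-1}\sum_a\sin^2(\pi u_a/M)$ for $u\in\mathbb Z_M^D$. The circular network is the case $D=1$. By *bounded-degree expanders* we mean a family in which $\ell_2$ and the nonzero entries of $W$ are bounded below.

**Wasserstein distance.** We write $\mathcal W_2$ for the 2-Wasserstein distance. For $X\sim\pi$, the identity $\mathbb E\langle X-x_*,\nabla f(X)\rangle=d$ gives $\mathbb E\|X-x_*\|^2\le d/(\mu N)$. Define

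$$\mathrm{Err}_k:=\max\Big\{\mathcal W_2(\mathcal L(\bar x^{(k)}),\pi),\ \Big(\frac1N\sum_i\mathcal W_2^2(\mathcal L(x_i^{(k)}),\pi)\Big)^{1/2}\Big\}.$$

The proofs of Gürbüzbalaban et al. (2021) control both of these quantities. Iteration $k$ is *$\delta$-accurate* if $\mathrm{Err}_k\le\delta\sqrt{d/(\mu N)}$.

**Single-loop samplers.** We study the following class.

**Definition 1.** In a *single-loop sampler with memory $m$ and depth $r\ge1$*, each agent carries $m$ vectors of $\mathbb R^d$ from one iteration to the next. They are initially zero, and the last one is the sample $x_i^{(k)}$. An iteration is a finite list of instructions, the same for all agents and all $k$. Each instruction does one of the following:

- It forms a linear combination of available vectors, with fixed real coefficients.
- It evaluates the local gradient at an available vector.
- It draws a fresh standard Gaussian vector, independently across agents.
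- It performs a gossip round, which supplies $\sum_jW_{ij}u_j$ for any number of available vectors $u$.

An iteration contains at most $r$ gossip rounds. The coefficients may depend on $N,W,\mu,L,d$, the accuracy and the iteration budget.

DE-SGLD has $m=r=1$. DE-SGHMC, DIGing-SGLD and the standard instances of generalized EXTRA SGLD have $m=2$ and $r\le2$.

The *reference problem* is $f_i(x)=\frac\mu2\|x\|^2$ with exact gradients. On this problem, induction over the instructions shows that the stored vectors satisfy

$$s^{(k+1)}=A(\Lambda)s^{(k)}+B(\Lambda)w^{(k+1)},\tag{4}$$

where $A(t)$ and $B(t)$ are real polynomial matrices of degree at most $r$, and $A(t)$ is $m\times m$. The sampler is *stable* if $A(t)$ has spectral radius at most one for all $t\in[0,1]$. Every $t\in(0,1]$ is an eigenvalue of a two-agent network. Stability therefore says that the noiseless update does not diverge exponentially on any network.

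**Notations.** A bar denotes the average over agents. We stack local vectors in $\mathbb R^{Nd}$ and omit the factor $\otimes I_d$. We put $F(x)=\sum_if_i(x_i)$, $x^*=(x_*,\dots,x_*)$ and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The symbol $\asymp$ denotes equality up to constant factors.

## 3. Lower Bounds for Single-Loop Decentralized Samplers

The main result of this section is the following.

**Theorem 2.** *Run a stable single-loop sampler with memory $m$ and depth $r$ on the reference problem. Let $K\ge1$ and $0<\delta\le1/2$.*

*(i) If iteration $K$ is $\delta$-accurate on $W_\theta:=I-\theta\Lambda$ for every $\theta\in[1/2,1]$, then $\Phi_m(K)\le C^m\delta$, where $C=C(r)$. In particular, $K\ge T_m(W)$ if $\delta\le\frac12C^{-m}$.*

*(ii) If the nonzero entries of $W$ are at least $w_0$ and iteration $K$ is $\delta$-accurate on $W$, then $N\le C^mK^{2m-1}$, where $C=C(r,w_0)$.*

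*(iii) If $W$ is a $D$-torus and iteration $K$ is $\delta$-accurate on $W$, then $K\ge c\,T_m(W)$, where $c=c(m,r,D)>0$.*

On the reference problem, the obstruction is disagreement between agents. One might hope to remove it by averaging at the end. However, disagreement also smooths the potential that the agents feel, and later averaging cannot undo this.

To make this precise, suppose that the only gradient evaluated in iteration $k$ is $\nabla f_i(x_i^{(k)})$. For general $f_i$, the right side of (4) then acquires a term $\tilde B(\Lambda)(\nabla F(x^{(k)})-\mu x^{(k)})$, where $\tilde B(t)$ is a polynomial column vector. Let $h_k(t)$ be the last entry of $A(t)^k\tilde B(t)$. For $\Gamma\ge1$, the sampler has *gain at most $\Gamma$* if

$$\mu\sum_{k\ge0}\|h_k(\Lambda)\|\le\Gamma.$$

This bounds its sensitivity to gradient errors. DE-SGLD with $\eta\mu\le1/2$ and the algorithm of Section 4 have gain at most one.

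**Theorem 3.** *Consider a stable sampler of this form with gain at most $\Gamma$. Put $\varepsilon=1/(25\Gamma^2)$ and $\omega=\sqrt{\mu N}$, and define the perturbed problem*

$$f_i(x)=\mu\sum_{a=1}^d\Big(\frac{x_a^2}2+\frac\varepsilon{\omega^2}\sin(\omega x_a)\Big),$$

*whose curvature lies in $[0.96\mu,1.04\mu]$. Suppose that, on both the reference and the perturbed problem,*

$$\mathcal W_2(\mathcal L(\bar x^{(k)}),\pi)\le\tfrac\varepsilon4\sqrt{d/(\mu N)}\qquad\text{for all }k\ge K.$$

*Then the conclusions of Theorem 2(ii) and (iii) hold on the respective networks, with constants that also depend on $\Gamma$.*

DE-SGHMC obeys a stronger lower bound than its memory requires. The proof is in Appendix C.

**Proposition 4.** *Run DE-SGHMC on the reference problem with $0<\eta^2\mu\le1$ and any $\gamma\in(0,1/\eta]$. If iteration $K$ is $\delta$-accurate on $W$ and $\delta\le1/2$, then*

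$$\sum_{j\ge2}(1+K\ell_j)^{-2}\le C\delta$$

*for an absolute constant $C$. In particular, $K=\Omega(\sqrt{N/\delta})$ on every network.*

**Remark 5.** For DE-SGLD, generalized EXTRA SGLD and DIGing-SGLD, the network average on the reference problem follows the centralized Langevin recursion. If $\eta\mu\le2$, then in the notation of Section 3.1 we have $V_K(0)\le2\eta K$ and $V_K(t)\ge2\eta$. By (5) below, these methods need $K\ge(N-1)/(16\delta)$ on every network.

**Remark 6.** Part (i) needs some uncertainty about $W$, since for $W=\mathbf 1\mathbf 1^T/N$ one gossip round computes exact averages. The theorems do not cover time-varying updates, inner gossip loops of growing length, shared randomness, or a distinguished leader.

### 3.1 Proof of Theorem 2

Accuracy forces the variance in the consensus direction to dominate the total variance in the other directions. We show that $m$ vectors limit how fast the variance can decrease as a function of the eigenvalue. The lemmas are proved in Appendix A.

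#### 3.1.1 Reduction to a variance inequality

Let $g_k(t)$ be the last row of $A(t)^kB(t)$, and put $V_K(t):=\sum_{k<K}\|g_k(t)\|^2$. By (4),

$$x_i^{(K)}\sim\mathcal N\big(0,V_K(\Lambda)_{ii}I_d\big),\qquad\bar x^{(K)}\sim\mathcal N\big(0,N^{-1}V_K(0)I_d\big).$$

The target is $\mathcal N(0,I_d/(\mu N))$. The $\mathcal W_2$ distance between $\mathcal N(0,aI_d)$ and $\mathcal N(0,a'I_d)$ is $\sqrt d\,|\sqrt a-\sqrt{a'}|$. Thus $\delta$-accuracy gives $\mu V_K(0)\ge(1-\delta)^2$. By Minkowski's inequality it also gives $\mu\operatorname{tr}V_K(\Lambda)\le(1+\delta)^2$. Subtracting and using $\delta\le1/2$, we obtain

$$V_K(0)>0,\qquad\sum_{j\ge2}V_K(\ell_j)\le16\delta\,V_K(0).\tag{5}$$

#### 3.1.2 Sequences generated by $m$ vectors

The first lemma bounds the share of energy in an initial segment from both sides. Its parts are discrete inequalities of Nikolskii and Turán type for exponential sums (see Borwein and Erdélyi, 1995). What matters here is that the same quantity $\alpha$ appears in both.

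**Lemma 7.** *Let $\tilde A$ be a real $m\times m$ matrix with spectral radius at most $e^{-1/\tau}$, where $\tau\ge1$. Let $a_k$ be the last row of $\tilde A^kB$, and put $U=\sum_k\|a_k\|^2$ and $\alpha=1-(\det\tilde A)^2$.*

*(a) $\|a_k\|^2\le\alpha U$ for every $k$.*

*(b) For every integer $1\le n\le\tau$,*

$$\sum_{k<mn}\|a_k\|^2\ge32^{-m}(n/\tau)^{2m-2}\min(1,n\alpha)\,U.$$

#### 3.1.3 Dependence of the variance on the eigenvalue

Stability prevents a sampler from separating the eigenvalues $0$ and $t$ in much less than $t^{-1/2}$ steps. Put $Q(z,t):=\det(I-zA(t))$.

**Lemma 8.** *For a stable sampler and $t\in[0,1]$, the following hold.*

*(a) $|(\det A(t))^2-(\det A(0))^2|\le4m^2r^2t$.*

*(b) If $n\ge1$, $t\le n^{-2}$ and $|z|\le e^{-1/n}$, then $|Q(z,t)|\le e^{2mr^2}|Q(z,0)|$.*

Let $R:=mr$. Call a probability measure $\nu$ *$H$-norming* if $|p(0)|^2\le H\int|p|^2d\nu$ for all complex polynomials $p$ of degree at most $R$. The two lemmas combine into our key estimate.

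**Lemma 9.** *Let $\nu$ be an $H$-norming measure on $[0,\ell]$, where $0<\ell\le1$. For every stable sampler and every $K\ge1$,*

$$\int V_K\,d\nu\ge C(r)^{-m}H^{-1}\varphi_m(K,\ell)\,V_K(0).$$

#### 3.1.4 Norming measures supplied by the network

**Lemma 10.** *(a) The uniform measure on $[\ell/2,\ell]$ is $144^R$-norming.*

*(b) Suppose that the nonzero entries of $W$ are at least $w_0$ and $N>w_0^{-R}$. Then the spectral measure $\nu_i$, defined by $\int p\,d\nu_i=p(\Lambda)_{ii}$, is $(R+1)w_0^{-2R}$-norming for every $i$.*

*(c) The uniform measure on $R+1$ points of $[0,\ell]$ at mutual distances at least $\vartheta\ell$ is $(R+1)^2\vartheta^{-2R}$-norming.*

**Lemma 11.** *Suppose that a stable sampler satisfies $V_K(0)>0$ and, for some $C_0\ge1$,*

$$N\min_iV_K(\Lambda)_{ii}\le C_0V_K(0).\tag{6}$$

*Then the conclusions of Theorem 2(ii) and (iii) hold on the respective networks, with constants that also depend on $C_0$.*

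#### 3.1.5 Proof of Theorem 2

For (i), apply (5) to $W_\theta$ and average over $\theta\in[1/2,1]$. The $j$-th summand becomes the mean of $V_K$ over $[\ell_j/2,\ell_j]$. Lemmas 9 and 10(a) give

$$C(r)^{-m}144^{-mr}\Phi_m(K)\le16\delta.$$

For (ii) and (iii), inequality (5) gives $\operatorname{tr}V_K(\Lambda)\le9V_K(0)$. Hence (6) holds with $C_0=9$, and Lemma 11 applies. $\square$

### 3.2 Proof of Theorem 3

The coordinates are identically distributed and do not interact, so we consider one of them. Under the perturbed target, $u=\omega X$ has density proportional to $e^{-u^2/2-\varepsilon\sin u}$. Its ratio to the standard Gaussian density lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$, so

$$\mathbb E\cos u\ge e^{-1/2}-(e^{2\varepsilon}-1)\ge\tfrac12.$$

Integration by parts gives $\mathbb Eu=-\varepsilon\,\mathbb E\cos u$. Since $\mathcal W_2$ dominates the distance between means,

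$$|\omega\,\mathbb E\bar x^{(k)}|\ge\varepsilon/4\qquad(k\ge K).\tag{7}$$

Let $\tilde x^{(k)}$ be the iterates on the reference problem, driven by the same noise. With the cosine applied entrywise,

$$\omega\big(x^{(k)}-\tilde x^{(k)}\big)=\varepsilon\mu\sum_{j<k}h_j(\Lambda)\cos\big(\omega x^{(k-1-j)}\big).\tag{8}$$

The right side has norm at most $\Gamma\varepsilon\sqrt N$. Therefore

$$\Big|\frac1N\sum_i\mathbb E\cos(\omega x_i^{(k)})\Big|\le\max_ie^{-\omega^2V_k(\Lambda)_{ii}/2}+\Gamma\varepsilon.$$

The variances $V_k(\Lambda)_{ii}$ increase with $k$, and $\sum_j|h_j(0)|\le\Gamma/\mu$. Average (8) over agents, take expectations and let $k\to\infty$. With (7), this yields

$$\frac\varepsilon4\le\Gamma\varepsilon\max_ie^{-\omega^2V_K(\Lambda)_{ii}/2}+\frac\varepsilon{25}.$$

Hence $\mu N\min_iV_K(\Lambda)_{ii}\le2\log(5\Gamma)$. Accuracy on the reference problem gives $\mu V_K(0)\ge1/4$. So (6) holds with $C_0=8\log(5\Gamma)$, and Lemma 11 applies. $\square$

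## 4. Decentralized Cascaded Stochastic Gradient Langevin Dynamics

We now construct a sampler that attains the lower bound. It stores $s_1,\dots,s_m\in\mathbb R^{Nd}$, initially zero, and its sample is $x=s_m$. Given $\eta>0$ and $b\in(0,1)$, put $q=1-b$ and $s_{m+1}=0$. *Cascaded DE-SGLD* is the iteration

$$\begin{aligned}s_0^{(k)}&=x^{(k)}-\eta\tilde\nabla F(x^{(k)})+\sqrt{2\eta m/b}\;w^{(k+1)},\\s_a^{(k+1)}&=qWs_a^{(k)}+b\,s_{a-1}^{(k)}-\frac{q^2}{8b}(I-W)s_{a+1}^{(k)},\qquad a=1,\dots,m.\end{aligned}\tag{9}$$

It has memory $m$ and depth one. For $m=1$, it is DE-SGLD with mixing matrix $qW+bI$ and stepsize $b\eta$. For $m=2$, the difference $s_1-s_2$ acts as a velocity. In contrast to (2), this velocity is gossiped, and the disagreement $(I-W)x$ exerts a force on it. The last term of (9) makes disagreement oscillate at frequency of order $\sqrt{\ell_j}$, and the cascade filters out these oscillations.

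We use the usual model of gradient noise.

**Assumption 12.** Given the first $k$ iterations, the errors $\xi_i^{(k+1)}=\tilde\nabla f_i(x_i^{(k)})-\nabla f_i(x_i^{(k)})$ are centered and independent across agents. Moreover, $\mathbb E\|\xi_i^{(k+1)}\|^2\le\sigma^2$.

Differences between the agents' data enter through

$$\zeta^2:=\big\langle\nabla F(x^*),\varphi_m(\tau,\Lambda)\nabla F(x^*)\big\rangle.$$

**Theorem 13.** *Let Assumption 12 hold. Take $\tau\ge T_m(W)$, $b=1/(100m\tau)$ and $0<\eta\le1/(12m^2\kappa L)$. Then (9) is stable and has gain at most one. For every $k$,*

$$\sqrt N\,\mathrm{Err}_k\le2\Big(1-\frac{\eta\mu}{200m^2\tau}\Big)^k\Big(\sqrt N\|x_*\|+\sqrt{d/\mu}\Big)+35\kappa\sqrt{m^3\eta d}+72\kappa\eta\zeta+\sigma\sqrt{\frac\eta{\mu\tau}}.$$

For $\delta\le1/2$, take the largest $\eta$ for which each of the last three terms is at most $\frac\delta4\sqrt{d/\mu}$. All iterations are then $\delta$-accurate from

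$$K=O\left(m^2\left[\tau\Big(\frac{m^3\kappa^2}{\delta^2}+\frac{\kappa\zeta}{\delta\sqrt{\mu d}}\Big)+\frac{\sigma^2}{\delta^2\mu d}\right]\log\frac{1+\|x_*\|\sqrt{\mu N/d}}\delta\right)\tag{10}$$

onward, with an absolute implied constant.

**Corollary 14.** *Fix $m,r,\kappa$ and a sufficiently small $\delta\le\delta_0(m,r)$. Consider all problems with $\|x_*\|^2\le d/(\mu N)$, $\sigma^2\le\mu d$, and $\zeta^2\le\mu d$ at $\tau=T_m(W)$. Let $K^*$ be the least iteration at which some stable sampler with memory $m$ and depth $r$ is $\delta$-accurate on all these problems and all $W_\theta$, $\theta\in[1/2,1]$. Then, for every network,*

$$T_m(W)\le K^*\le C(m,\kappa,\delta)\,T_m(W).$$

*On $D$-tori and bounded-degree expanders, $K^*\asymp T_m(W)$ also holds when accuracy is required only on $W$, for any fixed $\delta\le1/2$.*

*Proof.* The reference problem belongs to the class, so Theorem 2 gives the lower bounds. On expanders we use $T_m\asymp N^{1/(2m-1)}$, which is immediate from (3). For the upper bound, apply (10) with $\tau=2T_m(W)$, and note that $\varphi_m(2T_m,\theta\ell)\le\varphi_m(T_m,\ell)$. $\square$

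**Remark 15.** In the Bayesian model with i.i.d. data divided equally, $\zeta$ carries no network factor. The $f_i$ are then exchangeable. Put $\zeta_0^2=\mathbb E\|\nabla f_1(x_*)\|^2$. The matrix with entries $\mathbb E\langle\nabla f_i(x_*),\nabla f_j(x_*)\rangle$ has zero row sums, so it equals $\frac N{N-1}\zeta_0^2(I-\mathbf 1\mathbf 1^T/N)$. Hence

$$\mathbb E\zeta^2=\tfrac N{N-1}\zeta_0^2\,\Phi_m(\tau)\le\zeta_0^2.$$

For arbitrary data one can take $\tau=(2N/\ell_2^m)^{1/(2m-1)}$. This gives $\varphi_m(\tau,\ell_2)\le1/(2N)$, so $\tau\ge T_m(W)$ and $\zeta^2\le\frac1N\sum_i\|\nabla f_i(x_*)\|^2$. On expanders this choice still has the optimal order.

**Remark 16.** Starting at a constant distance from $x_*$ costs a factor $\log N$ in (10). We claim optimality in the network for each fixed $m$. We do not claim it in $\kappa$ or $\delta$, or for adversarially placed data on poorly connected networks.

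### 4.1 Proof of Theorem 13

As in Gürbüzbalaban et al. (2021), we compare the agents with an average, and that average with a Langevin process. Here the average must run over both the agents and the stored vectors. Put

$$y_k=\frac1m\sum_{a=1}^m\bar s_a^{(k)},\qquad h=\frac{\eta b}m,\qquad\lambda=1-\frac{h\mu}2.$$

Averaging (9) gives

$$y_{k+1}=y_k-\frac hN\sum_i\nabla f_i(x_i^{(k)})-h\bar\xi^{(k+1)}+\sqrt{2h}\,\bar w^{(k+1)}.\tag{11}$$

Let $X_t$ be the stationary solution of $dX_t=-N^{-1}\nabla f(X_t)\,dt+\sqrt{2/N}\,dZ_t$, so that $X_t\sim\pi$. We couple the Brownian motion to the algorithm by $Z_{(k+1)h}-Z_{kh}=\sqrt{hN}\,\bar w^{(k+1)}$. The intervening Brownian bridges and $X_0$ are independent of the algorithm.

With $P_\perp=I-\mathbf 1\mathbf 1^T/N$, define

$$E_{1,k}=\|P_\perp x^{(k)}\|_{L^2},\qquad E_{2,k}=\sqrt N\|\bar x^{(k)}-y_k\|_{L^2},\qquad E_{3,k}=\sqrt N\|y_k-X_{kh}\|_{L^2},$$

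and $G_k=\|x^{(k)}-x^*\|_{L^2}$. These are finite because the gradients are Lipschitz. For a nonnegative sequence, write $\hat u_k=\max_{j\le k}\lambda^{k-j}u_j$. The lemmas below hold under the assumptions of Theorem 13 and are proved in Appendix B.

#### 4.1.1 Uniform $L^2$ bounds on the deviation from the mean

Let $S$ be the $m\times m$ lower shift matrix, and put

$$\mathcal M(t)=q(1-t)I+bS-\frac{q^2t}{8b}S^T,\qquad p_k(t)=b\,[\mathcal M(t)^k]_{m1}.$$

Unrolling (9) gives

$$x^{(k)}=\sum_{j<k}p_j(\Lambda)\,s_0^{(k-1-j)}.\tag{12}$$

**Lemma 17.** *The sampler is stable and has gain at most one. For $t\in[\ell_2,1]$,*

$$\sum_kp_k(t)^2\le3b\,\varphi_m(\tau,t),\qquad\Big(\sum_k|p_k(t)|\Big)^2\le36\,\varphi_m(\tau,t).$$

*Moreover, $\sum_k\lambda^{-k-1}\max_{t\in[\ell_2,1]}|p_k(t)|\le1/2$.*

**Lemma 18.** *For every $k$,*

$$\hat E_{1,k}\le\eta L\hat G_k+12\eta\zeta+3\eta\sigma\sqrt b+4\sqrt{m\eta d}.$$

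#### 4.1.2 $L^2$ distance between the mean and the overdamped diffusion

**Lemma 19.** *For every $k$,*

$$\hat E_{2,k}\le m^2\eta L\hat G_k+m\eta\sigma\sqrt b+\sqrt{m^3\eta d}.$$

**Lemma 20.** *For every $k$,*

$$\hat E_{3,k}\le\lambda^kE_{3,0}+2\kappa(\hat E_{1,k}+\hat E_{2,k})+3\kappa\sqrt{hd}+\sigma\sqrt{h/\mu}.$$

#### 4.1.3 Proof of Theorem 13

Put $\mathcal E_k=\hat E_{1,k}+\hat E_{2,k}+\hat E_{3,k}$. The coupling gives $\sqrt N\,\mathrm{Err}_k\le\mathcal E_k$ and $\hat G_k\le\mathcal E_k+\sqrt{d/\mu}$. By Lemmas 18–20,

$$\begin{aligned}\mathcal E_k\le{}&\lambda^kE_{3,0}+6\kappa m^2\eta L\big(\mathcal E_k+\sqrt{d/\mu}\big)+3\kappa\big(12\eta\zeta+4m\eta\sigma\sqrt b+5\sqrt{m^3\eta d}\big)\\&+3\kappa\sqrt{hd}+\sigma\sqrt{h/\mu}.\end{aligned}$$

Since $6\kappa m^2\eta L\le1/2$, we can absorb $\mathcal E_k$ into the left side at the cost of a factor two. The bounds $m^2\kappa^2\eta\mu\le1/12$ and $b\le1/(100\tau)$ give

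$$12\kappa m^2\eta L\sqrt{d/\mu}+6\kappa\sqrt{hd}\le5\kappa\sqrt{m^3\eta d},$$

$$24\kappa m\eta\sigma\sqrt b+2\sigma\sqrt{h/\mu}\le9\sigma\sqrt{\eta b/\mu}\le\sigma\sqrt{\eta/(\mu\tau)}.$$

Finally, $E_{3,0}\le\sqrt N\|x_*\|+\sqrt{d/\mu}$ and $\lambda=1-\eta\mu/(200m^2\tau)$. $\square$

## 5. Examples of Networks

We now evaluate the optimal complexity. The calculations are in Appendix C.

**Proposition 21.** *For fixed $m$ and $D$, the $D$-torus satisfies*

$$T_m(W)\asymp\begin{cases}N^{1/D},&D<2m-2,\\(N\log N)^{1/(2m-2)},&D=2m-2,\\N^{2/(4m-3)},&D=2m-1,\\(N\log N)^{1/(2m-1)},&D=2m,\\N^{1/(2m-1)},&D>2m.\end{cases}$$

Thus a single-loop sampler can run in time proportional to the diameter exactly when $m>D/2+1$. The table compares the optimal orders at constant relative accuracy with the lower bound for DE-SGHMC, which stores two vectors.

| Network | Optimal, $m=1$ | DE-SGHMC, at least | Optimal, $m=2$ | Optimal, $m=3$ |
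|---|---|---|---|---|
| Circular | $N^2$ | $N^2$ | $N$ | $N$ |
| 2-torus | $N\log N$ | $N$ | $(N\log N)^{1/2}$ | $N^{1/2}$ |
| 3-torus | $N$ | $N^{2/3}$ | $N^{2/5}$ | $N^{1/3}$ |
| Bounded-degree expander | $N$ | $N^{1/2}$ | $N^{1/3}$ | $N^{1/5}$ |

Our bounds also allow $m$ to grow. On bounded-degree expanders, Theorem 2(ii) gives $m\ge\log N/\log(CK^2)$. Conversely, take $m=\lceil\log N/\log\log N\rceil$ and $\tau$ as in Remark 15. Then (10) is polylogarithmic in $N$ when the other problem parameters are bounded. Memory of order $\log N/\log\log N$ is therefore necessary and sufficient for polylogarithmic time.

## 6. Conclusion

We determined the best network dependence available to stable single-loop decentralized samplers with a given memory. It depends on the whole spectrum of the mixing matrix. On bounded-degree networks it is polynomial in the number of agents for every fixed memory. DE-SGLD, with a suitable stepsize and a slightly lazier mixing matrix, is optimal among samplers with one vector. DE-SGHMC is not optimal among those with two. Finding the sharp joint dependence on the network, the condition number and the accuracy remains open.

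## Appendix A. Proofs of Technical Results in Section 3.1

### A.1 Proof of Lemma 7

By summing over the columns of $B$, we may assume that $a_k$ is scalar. Let $z_1,\dots,z_m$ be the eigenvalues of $\tilde A$, with $|z_1|$ smallest. Norms and inner products of functions refer to the uniform probability measure on the unit circle.

(a) By Cramer's rule, $\psi(z):=\sum_ja_{k+j}z^j=P(z)/\prod_i(1-z_iz)$ with $\deg P<m$. The Blaschke product

$$\mathcal B(z)=\prod_i\frac{z-\bar z_i}{1-z_iz}$$

has modulus one on the circle. There, $\psi\overline{\mathcal B}=P(z)/\prod_i(z-\bar z_i)$. This function is holomorphic for $|z|\ge1$ and vanishes at infinity, so $\langle\psi,\mathcal B\rangle=0$. Consequently

$$|a_k|^2=\big|\big\langle\psi,1-\overline{\mathcal B(0)}\,\mathcal B\big\rangle\big|^2\le(1-|\mathcal B(0)|^2)\|\psi\|_2^2\le\alpha U.$$

(b) Fix $0\le k_0<n$ and put $c_j=a_{k_0+jn}$. Then $\sum_jc_jz^j=P(z)/\prod_i(1-z_i^nz)$. Here $P$ is the part of degree less than $m$ of $\prod_i(1-z_i^nz)\sum_{j<m}c_jz^j$. Hence

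$$\|P\|_\infty^2\le m\|P\|_2^2\le m4^m\sum_{j<m}c_j^2.$$

For $i\ge2$ we use $|1-z_i^nz|\ge1-e^{-n/\tau}\ge n/(2\tau)$. The remaining factor satisfies $\|(1-z_1^nz)^{-1}\|_2^2=(1-|z_1|^{2n})^{-1}$. Since $|z_1|^{2m}\le1-\alpha$,

$$m(1-|z_1|^{2n})\ge1-(1-\alpha)^n\ge\tfrac12\min(1,n\alpha).$$

Parseval's identity now gives

$$\sum_jc_j^2\le\frac{2m^24^m(2\tau/n)^{2m-2}}{\min(1,n\alpha)}\sum_{j<m}c_j^2.$$

Sum over $k_0$ and use $m^216^m/2\le32^m$. $\square$

### A.2 Proof of Lemma 8

We use A. A. Markov's inequality: a real polynomial of degree $j$ that is bounded in absolute value by one on $[0,1]$ has derivative bounded by $2j^2$ there (Borwein and Erdélyi, 1995).

The polynomial $\det A(t)$ has degree at most $mr$ and is bounded by one. This proves (a).

The polynomial $\operatorname{tr}A(t)^k$ has degree at most $rk$ and is bounded by $m$. For $|z|<1$, we have $\log Q(z,t)=-\sum_{k\ge1}z^k\operatorname{tr}A(t)^k/k$. Therefore

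$$|\log Q(z,t)-\log Q(z,0)|\le2mr^2t\sum_{k\ge1}ke^{-k/n}=\frac{2mr^2t}{4\sinh^2(1/(2n))}\le2mr^2tn^2.$$

This proves (b). $\square$

### A.3 Proof of Lemma 9

If $K<m$, the entries of $g_0,\dots,g_{K-1}$ have degree at most $R$. Then $V_K(0)\le H\int V_K\,d\nu$, which suffices.

Otherwise put $\tau=\lfloor K/m\rfloor$, so that $m\tau\le K\le2m\tau$. Apply Lemma 7 to $\tilde A=e^{-1/\tau}A(t)$, and denote its quantities by $a_k(t)$, $U(t)$ and $\alpha(t)$. Thus $a_k(t)=e^{-k/\tau}g_k(t)$ and $\alpha(t)\ge1-e^{-2/\tau}\ge1/(2\tau)$. The definition of $U$, and Lemma 7(b) with $n=\tau$, give

$$U(0)\ge e^{-4m}V_K(0),\qquad U(t)\le2\cdot32^mV_K(t).\tag{13}$$

Now take $n=\min(\tau,\lfloor\ell^{-1/2}\rfloor)$, and put $Y(t)=\sum_ke^{-2k/n}\|a_k(t)\|^2$. We derive three estimates for $Y$.

First, $\sum_kg_k(t)z^k=P(z,t)/Q(z,t)$, where $P$ is the last row of $\operatorname{adj}(I-zA(t))B(t)$. It has degree at most $R$ in $t$. By Parseval's identity, $Y(t)$ is the mean of $\|P\|^2/|Q|^2$ over the circle $|z|=e^{-1/n-1/\tau}$. Apply the norming property to $P(z,\cdot)$ and Lemma 8(b) to $Q$. This gives

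$$Y(0)\le He^{4mr^2}\int Y\,d\nu.\tag{14}$$

Second, Lemma 7(b) and $(\tau/n)^2\le4(1+\tau^2\ell)$ give

$$Y(0)\ge(128e^2)^{-m}(1+\tau^2\ell)^{-(m-1)}\min(1,n\alpha(0))\,U(0).\tag{15}$$

Third, Lemma 7(a) and $\sum_ke^{-2k/n}\le2n$ give $Y(t)\le\min(1,2n\alpha(t))U(t)$. For $t\le\ell$, Lemma 8(a) gives $\alpha(t)\le\alpha(0)(1+8m^2r^2\tau\ell)$. Hence

$$Y(t)\le16m^2r^2(1+\tau\ell)\min(1,n\alpha(0))\,U(t).\tag{16}$$

Insert (15) and (16) into (14). The positive factor $\min(1,n\alpha(0))$ cancels, leaving

$$\varphi_m(\tau,\ell)\,U(0)\le C(r)^mH\int U\,d\nu.$$

The claim follows from (13) and $\tau\le K$, after enlarging $C(r)$. $\square$

### A.4 Proof of Lemma 10

If $q_0,\dots,q_R$ are orthogonal polynomials for $\nu$, the Cauchy–Schwarz inequality shows that one can take $H=\sum_jq_j(0)^2/\|q_j\|_{L^2(\nu)}^2$.

(a) The affine map from $[\ell/2,\ell]$ to $[-1,1]$ sends $0$ to $-3$. The Legendre polynomials satisfy $|P_j(-3)|\le6^j$ and have mean square $1/(2j+1)$. Thus $H\le(R+1)^236^R\le144^R$.

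(b) The diagonal of $W$ is positive, and each row has at most $1/w_0$ nonzero entries. A ball of radius $R$ therefore contains at most $w_0^{-R}<N$ agents. So for each $j\le R$, some agent $i'$ is at distance exactly $j$ from $i$. Every monic polynomial $p$ of degree $j$ then satisfies

$$\|p\|_{L^2(\nu_i)}\ge|p(\Lambda)_{i'i}|=(W^j)_{i'i}\ge w_0^j.$$

In particular, the monic orthogonal polynomials $q_0,\dots,q_R$ exist. Their zeros lie in $[0,1]$, so $|q_j(0)|\le1$. This gives the stated value of $H$.

(c) Each Lagrange basis polynomial for these points has modulus at most $\vartheta^{-R}$ at zero. Apply the interpolation formula and the Cauchy–Schwarz inequality. $\square$

### A.5 Proof of Lemma 11

For (ii), we may assume $N>w_0^{-mr}$, since otherwise the claim is trivial. Apply Lemma 9 to $\nu_i$ with $\ell=1$, using Lemma 10(b). For every $i$ this gives

$$V_K(\Lambda)_{ii}\ge C^{-m}K^{-(2m-1)}V_K(0).$$

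Combining this with (6) proves the claim.

For (iii), constants may depend on $m,r,D$ and $C_0$. We may assume $M\ge8(R+1)$, since otherwise $T_m(W)$ is bounded. For $u\in(-M/2,M/2]^D$ we have $\ell(u)\asymp\|u\|^2/M^2$. Grouping the frequencies into dyadic shells gives

$$\Phi_m(\tau)\asymp\sum_{J\le M/2}J^D\varphi_m(\tau,J^2/M^2),\qquad J=1,2,4,\dots\tag{17}$$

For each such $J$ with $8(R+1)J\le M$, consider the box of frequencies $[(R+1)J,2(R+1)J)^D$. These boxes are disjoint. On each one, $\ell(u)\le\ell^{(J)}:=(2\pi(R+1)J/M)^2<1$.

Partition the box into progressions of $R+1$ points with step $J$ in the first coordinate. Consecutive eigenvalues in a progression differ by

$$\frac1D\sin\frac{\pi J}M\,\sin\frac{\pi(2u_1+J)}M\ge\frac{4J^2}{DM^2}=\frac{\ell^{(J)}}{D\pi^2(R+1)^2}.$$

By Lemmas 9 and 10(c), the sum of $V_K(\ell(u))$ over the box is at least $cJ^D\varphi_m(K,J^2/M^2)V_K(0)$. Only a bounded number of the largest scales in (17) have been omitted, and each term of (17) is at most $2^D$ times the preceding one. Therefore

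$$\operatorname{tr}V_K(\Lambda)\ge c\,\Phi_m(K)V_K(0).$$

The diagonal entries of $V_K(\Lambda)$ are equal, so (6) gives $\Phi_m(K)\le C$.

It remains to compare $K$ with $T_m(W)$. Put $\chi=K^{\min(m,2)}\ell_2$. If $\chi\le1$, the term of (17) with $J\asymp\chi^{-1/2}$ shows that $\Phi_m(K)\ge c\chi^{-D/2}$. Thus $\chi$ is bounded below. For $s\ge1$, the definition of $\varphi_m$ gives

$$\Phi_m(sK)\le\frac{1+1/\chi}s\,\Phi_m(K).$$

A sufficiently large constant $s$ makes this at most $1/2$, and then $T_m(W)\le sK$. $\square$

## Appendix B. Proofs of Technical Results in Section 4.1

We use two elementary facts about the discounted maximum. For nonnegative $c_j$,

$$\sum_{j<k}c_ju_{k-1-j}\le\hat u_k\sum_jc_j\lambda^{-j-1}.$$

Also, if $u_k\le c\hat v_k+c'+c''\lambda^k$ for all $k$, with nonnegative constants, then the same bound holds for $\hat u_k$.

### B.1 Proof of Lemma 17

For $t\in(0,1]$, put $c=q\sqrt{t/8}$ and $\Delta=\operatorname{diag}((b/c)^{a-1})_{a=1}^m$. Then

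$$\Delta^{-1}\mathcal M(t)\Delta=q(1-t)I+c(S-S^T).$$

Since $S-S^T$ is skew-symmetric with norm at most two, this matrix has squared norm at most

$$q^2(1-t)^2+4c^2\le\rho(t)^2:=q^2(1-t/2).$$

It follows that

$$|p_k(t)|\le b\Big(\frac{8b^2}{q^2t}\Big)^{(m-1)/2}\rho(t)^k.\tag{18}$$

*Stability and gain.* For all $t\in[0,1]$, the eigenvalues $z_a$ of $\mathcal M(t)$ have modulus at most $q$. The cofactor formula gives

$$\sum_kp_k(t)z^k=\frac{b^mz^{m-1}}{\prod_a(1-z_az)}.$$

Expanding the product shows that $|p_k(t)|\le p_k(0)$ and $\sum_kp_k(0)=1$. Write $\psi(z)=\sum_kp_k(t)z^{k+1}$. On the reference problem, $A(t)$ is $\mathcal M(t)$ with $b(1-\eta\mu)$ added to the entry $(1,m)$. Hence

$$Q(z,t)=\det(I-z\mathcal M(t))\big(1-(1-\eta\mu)\psi(z)\big),$$

which does not vanish for $|z|\le1$. This proves stability. Furthermore,

$$\sum_kh_k(t)z^{k+1}=-\frac{\eta\psi(z)}{1-(1-\eta\mu)\psi(z)}.$$

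Expanding the geometric series gives $\sum_k\max_t|h_k(t)|\le1/\mu$.

*The three sums.* Since $\varphi_m(\tau,\ell_2)\le1/2$ and $\tau\ge1$, we have $(1+\tau^2\ell_2)^m\ge2$. Thus $\tau^2\ell_2\ge1/(2m)$. For $t\ge\ell_2$, this gives $1+\tau^2t\le3m\tau^2t$. Using $q\ge0.99$, we obtain

$$\frac{8b^2}{q^2t}\le\frac1{300m(1+\tau^2t)},\qquad\frac b{b+t}\le\frac1{1+\tau t}.\tag{19}$$

Also, $1-\rho(t)^2\ge\max(b,t/2)\ge(b+t)/3$, and so $1-\rho(t)\ge(b+t)/6$. Summing (18) and its square proves the first two bounds.

Since $1-\lambda\le b/12$, we have $\lambda-\rho(\ell_2)\ge(b+\ell_2)/12$. The right side of (18) decreases in $t$, so the last sum is at most

$$\frac{12b}{b+\ell_2}\Big(\frac{8b^2}{q^2\ell_2}\Big)^{(m-1)/2}.$$

For $m\ge2$, (19) bounds this by $12/\sqrt{600}<1/2$. For $m=1$, we have $\tau\ell_2\ge1$, and it is at most $12/100$. $\square$

### B.2 Proof of Lemma 18

Apply $P_\perp$ to (12), and write

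$$s_0=x-\eta\big(\nabla F(x)-\nabla F(x^*)\big)-\eta\nabla F(x^*)-\eta\xi+\sqrt{2\eta m/b}\;w.$$

By Lemma 17, the first two terms contribute at most $\frac12(\hat E_{1,k}+\eta L\hat G_k)$ in $L^2$, and the third contributes at most $6\eta\zeta$. The same lemma gives

$$\sum_j\operatorname{tr}\big(P_\perp p_j(\Lambda)^2\big)\le3b\,\Phi_m(\tau)\le\frac{3b}2.$$

Each of the two noise sequences is uncorrelated across agents and times. They therefore contribute at most $\eta\sigma\sqrt{3b/2}$ and $\sqrt{3m\eta d}$, respectively. Pass to $\hat E_{1,k}$ and absorb $\frac12\hat E_{1,k}$ into the left side. $\square$

### B.3 Proof of Lemma 19

If $m=1$, then $E_{2,k}=0$. Otherwise, let $\Pi$ be the cyclic shift on $m$ coordinates. The vector $\bar s=(\bar s_1,\dots,\bar s_m)$ satisfies

$$\bar s^{(k+1)}=(qI+b\Pi)\bar s^{(k)}+b\,(n_k,0,\dots,0),$$

where

$$n_k=-\frac\eta N\sum_i\nabla f_i(x_i^{(k)})-\eta\bar\xi^{(k+1)}+\sqrt{2\eta m/b}\;\bar w^{(k+1)}.$$

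The matrix $qI+b\Pi$ is circulant. On the orthogonal complement of the constant vectors, its norm is

$$\big(1-4qb\sin^2(\pi/m)\big)^{1/2}\le\varrho:=1-7b/m^2.$$

The vector $\bar x^{(k)}-y_k$ is the last component of the projection of $\bar s^{(k)}$ onto this complement.

Since $\sum_i\nabla f_i(x_*)=0$, the gradient part of $\sqrt Nn_k$ has $L^2$ norm at most $\eta LG_k$. Also, $\lambda-\varrho\ge6b/m^2$. This part therefore contributes at most $m^2\eta L\hat G_k/6$ to $E_{2,k}$.

Finally, $\sum_j\varrho^{2j}\le m^2/(7b)$. The two noise parts contribute at most $m\eta\sigma\sqrt{b/7}$ and $\sqrt{2m^3\eta d/7}$. $\square$

### B.4 Proof of Lemma 20

The map $x\mapsto x-hN^{-1}\nabla f(x)$ is $(1-h\mu)$-Lipschitz. Replacing each $x_i^{(k)}$ by $y_k$ in (11) changes $\sqrt Ny_{k+1}$ by at most $hL(E_{1,k}+E_{2,k})$ in $L^2$. By stationarity and $hL\kappa\le1$, for $0\le t\le h$,

$$\sqrt N\|X_{kh+t}-X_{kh}\|_{L^2}\le hL\sqrt{d/\mu}+\sqrt{2hd}\le3\sqrt{hd}.$$

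Subtract the diffusion from (11). The Gaussian terms cancel, and $\bar\xi^{(k+1)}$ is centered given $(y_k,X_{kh})$. Hence

$$E_{3,k+1}\le\sqrt{(1-h\mu)^2E_{3,k}^2+h^2\sigma^2}+hL\big(E_{1,k}+E_{2,k}+3\sqrt{hd}\big).$$

Put $E_*=\sigma\sqrt{h/\mu}$. As a function of $E_{3,k}$, the square root is increasing and $(1-h\mu)$-Lipschitz, and its value at $E_*$ is at most $E_*$. Therefore

$$(E_{3,k+1}-E_*)_+\le(1-h\mu)(E_{3,k}-E_*)_++hL\big(E_{1,k}+E_{2,k}+3\sqrt{hd}\big).$$

Iterate this inequality and use $\sum_j(1-h\mu)^j\lambda^{-j-1}=2/(h\mu)$. $\square$

## Appendix C. Additional Technical Proofs

### C.1 Proof of Proposition 4

Put $\beta=1-\gamma\eta\in[0,1)$. Eliminating the velocity from (2) gives

$$\sum_kg_k(t)z^k=\frac{\sqrt{2\gamma\eta^3}}{Q(z,t)},\qquad Q(z,t)=(1-(1-t)z)(1-\beta z)+\eta^2\mu z.$$

We have $0\le(1-t)\beta<1$, $Q(1,t)>0$ and $Q(-1,t)\ge0$. So the sampler is stable. If $K=1$, then $V_K$ is constant and (5) proves the claim.

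For $K\ge2$, put $\tau=\lfloor K/2\rfloor$ and $\rho=e^{-1/\tau}$. The variance formula for a second-order autoregression gives

$$U(t)=\sum_k\rho^{2k}g_k(t)^2=\frac{2\gamma\eta^3\,\big(1+\rho^2(1-t)\beta\big)}{\big(1-\rho^2(1-t)\beta\big)\,Q(\rho,t)\,Q(-\rho,t)}.$$

We compare each factor with its value at $t=0$.

- The numerator decreases by at most a factor two.
- The factor $Q(-\rho,t)$ is positive and decreasing in $t$.
- The factor $1-\rho^2(1-t)\beta$ increases by at most a factor $1+t/(1-\rho)$.
- So does $Q(\rho,t)=Q(\rho,0)+t\rho(1-\beta\rho)$, because $Q(\rho,0)\ge(1-\rho)(1-\beta\rho)$.

Since $1/(1-\rho)\le2\tau\le K$, we obtain $U(t)\ge\frac12(1+Kt)^{-2}U(0)$. Now apply (13) with $m=2$, followed by (5). The last assertion follows from $\ell_j\le1$. $\square$

### C.2 Proof of Proposition 21

Put $s=D-2m+2$. The inequality $T_m^2\ell_2\ge1/(2m)$ from Appendix B.1 shows that only $\tau\ge cM$ is relevant. In this range, (17) becomes

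$$\Phi_m(\tau)\asymp\Big(\frac M\tau\Big)^{2m-2}\sum_{J\le M/2}\frac{J^s}{1+\tau J^2/M^2}.$$

For $\tau\le M^2$, split the dyadic sum at $J=M/\sqrt\tau$. In the cases $s<0$, $s=0$, $s=1$, $s=2$ and $s>2$, its order is respectively

$$1,\qquad\log\frac{2M^2}\tau,\qquad\frac M{\sqrt\tau},\qquad\frac{M^2\log(2\tau)}\tau,\qquad\frac{M^s}\tau.$$

For $\tau\ge M^2$, its order is $(M^2/\tau)\sum_JJ^{s-2}$. Solving $\Phi_m(\tau)\asymp1$ with $N=M^D$ gives the five cases.

For the DE-SGHMC column of the table, the same grouping gives $\sum_{j\ge2}(1+K\ell_j)^{-2}\ge c(M/\sqrt K)^D$ when $K\le M^2$. Proposition 4 therefore forces $K\ge c'M^2=c'N^{2/D}$. $\square$
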